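# LEAD Beyond Quadratic Games: A Sharp Friction Threshold and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Least Action Dynamics (LEAD) damps the rotations of a min-max game with a magnetic force of charge $q$ and a friction $\mu$. Its linear convergence was previously known for a family of quadratic games. We analyze it on general convex-concave games. When each player's own curvature lies in $[h,L]$, we find the exact worst-case rate of the continuous-time dynamics in closed form. The dynamics drive the gradient to zero if $4(q\mu-1)>q^2(\sqrt L-\sqrt h)^2$, however strong or nonlinear the coupling is. They can cycle if this inequality is reversed.

In discrete time, we prove that LEAD converges globally and linearly on nonlinear games with a Lipschitz mixed derivative. We also show that an alternating finite-difference form of LEAD needs only $(1+o(1))(\ell/h)\log(1/\varepsilon)$ gradient calls when the coupling strength $\ell$ dominates $L$. This matches the lower bound including its constant, and halves the best bound we know for nonlinear coupling.

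## 1 Introduction

Gradient methods behave differently on games than on single objectives, because the interaction between the players makes the iterates rotate around an equilibrium. Askari Hemmat et al. (2023) modeled this rotation as a force on a particle and opposed it with a magnetic force and friction. The resulting optimizer is LEAD. Their main theorems give linear convergence, in continuous and discrete time, for

$$f(x,y)=\tfrac h2|x|^2-\tfrac h2|y|^2+x^\top By. \tag{1}$$

They leave the general convex-concave case open, and identify the choice of a Lyapunov function as the obstacle.

Since then, the gradient complexity of strongly convex-concave games has been determined up to absolute constants (Podlipnova et al., 2026). For quadratic games the optimal leading constant is also known (Shugart & Altschuler, 2025). Neither result describes LEAD, and neither gives the leading constant for nonlinear games.

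Our contributions are as follows.

- In Section 4.1, we compute the exact worst-case rate of continuous-time LEAD for every charge and friction. This gives a sharp threshold for convergence on convex-concave games. In particular, the original guarantee, which allows any friction, does not extend unchanged.
- In Section 4.2, we extend the discrete-time rate of the unmodified algorithm to nonlinear games. We also show that no tuning converges on all such games if only the Hessian is bounded.
- In Sections 4.2 and 5, we prove that an alternating finite-difference form converges on every smooth convex-concave game that has an equilibrium. On coupling-dominated games it attains the optimal leading constant.

## 2 Problem Setting

**Notation.** We write $z=(x,y)$, with $Z(t)$ for trajectories and $z_k$ for iterates. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. A scalar added to a matrix stands for that multiple of the identity.

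**Setting.** We consider $\min_x\max_y f(x,y)$ for a $C^2$ function on a product of finite-dimensional Euclidean spaces. Its vector field is $F=(\nabla_xf,-\nabla_yf)$. The Jacobian splits into symmetric and skew-symmetric parts, $\nabla F=S+A$, where

$$S=\begin{pmatrix}\nabla_{xx}f&0\\0&-\nabla_{yy}f\end{pmatrix},\qquad A=\begin{pmatrix}0&\nabla_{xy}f\\-\nabla_{yx}f&0\end{pmatrix}.$$

For $0\le h\le L$, let $\mathcal F(h,L)$ be the class of games with $h\preceq S(z)\preceq L$ for all $z$. This places no bound on $A$. We say that the *coupling lies in* $[\sigma,\ell]$ if $\sigma|v|\le|A(z)v|\le\ell|v|$ for all $z$ and $v$. The games (1) belong to $\mathcal F(h,h)$.

The Nash equilibria are the zeros of $F$. If $h>0$, there is exactly one, $z^*$, and $h|z-z^*|\le|F(z)|$.

## 3 Optimization Mechanics

For $\mu,q>0$, the equation of motion of LEAD is

$$\ddot Z=-\mu\dot Z-F(Z)-qA(Z)\dot Z. \tag{2}$$

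The Lyapunov function of Askari Hemmat et al. contains the coupling matrix. For a nonlinear game, differentiating it would produce third derivatives of $f$. We avoid these by a change of variables. Put

$$\theta=\frac1q,\qquad \nu=\mu-\theta,\qquad g=\theta\nu=\frac{q\mu-1}{q^2},$$

and let $V=\dot Z$ and $P=F(Z)+\theta V$. Since $\frac{d}{dt}F(Z)=(S+A)V$, Eq. (2) gives

$$\dot P=-\theta P+(S-g)V,\qquad \dot V=-\nu V-P-qAV. \tag{3}$$

The coupling has canceled from the first equation. In the second it does no work, since $\langle V,AV\rangle=0$. Consequently, the derivative of $|P|^2+c|V|^2$ does not involve $A$.

### 3.1 Discretization

With learning rate $\eta$, momentum $\beta$ and coupling coefficient $\alpha$, the LEAD algorithm is

$$z_{k+1}=z_k+\beta(z_k-z_{k-1})-\eta F(z_k)-\alpha A(z_k)(z_k-z_{k-1}). \tag{4}$$

We also study a second discretization. We set $\beta=0$, let the players alternate, and evaluate the coupling term by a finite difference. With $\tau=\alpha/\eta$, this gives

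$$\begin{aligned}x_{k+1}&=x_k-\eta\nabla_xf\big(x_k,\;y_k+\tau(y_k-y_{k-1})\big),\\ y_{k+1}&=y_k+\eta\nabla_yf\big(x_{k+1}+\tau(x_{k+1}-x_k),\;y_k\big).\end{aligned} \tag{5}$$

On quadratic games, (5) is exactly LEAD with alternating updates. The iteration itself is the Alex-GDA method of Lee et al. (2024). Our contribution to it is a tuning and an analysis that reach the optimal constant.

## 4 Convergence Analysis

### 4.1 Continuous-Time Analysis

Call $\rho\in\mathbb R$ a *uniform rate* on $\mathcal F(h,L)$ if there is a constant $K$ such that

$$|F(Z(t))|+|\dot Z(t)|\le Ke^{-\rho t}\big(|F(Z(0))|+|\dot Z(0)|\big)$$

for every game in the class, every solution of (2), and all $t\ge0$.

**Theorem 1.** *Let $0\le h<L$ and $\mu,q>0$. Define*

$$\delta=\begin{cases}\dfrac{(L-h)^2}{8(L+h-2g)},&4g\le L+3h,\\[2mm] g-h,&4g>L+3h,\end{cases}\qquad \boxed{\rho_*=\frac\mu2-\sqrt{\frac{\mu^2}4-g+\delta}.}$$

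1. *A number $\rho$ is a uniform rate on $\mathcal F(h,L)$ if and only if $\rho\le\rho_*$.*
2. *We have $\rho_*>0$ if and only if $h>0$ and $4g>(\sqrt L-\sqrt h)^2$. In that case $|Z(t)-z^*|=O(e^{-\rho_*t})$ for every solution.*
3. *If $4g<(\sqrt L-\sqrt h)^2$, then (2) has a nonconstant periodic solution for some game in $\mathcal F(h,L)$. The game can be taken on $\mathbb R^2\times\mathbb R^2$, strongly convex-concave and $C^\infty$, with bounded Hessian.*

(Proof in Appendix A.)

We note three consequences.

- **The threshold does not appear on the games (1).** As $L\downarrow h>0$, the condition becomes $q\mu>1$. This includes the tuning $q=2/\mu+\mu$ of Askari Hemmat et al.
- **That tuning can fail on nonlinear games.** It gives $g=\mu^2(1+\mu^2)/(2+\mu^2)^2<1$. If $\sqrt L-\sqrt h\ge2$, then for every $\mu$ it cycles on some game in the class.
- **The charge $q=2/\mu$ is optimal.** It maximizes $g$, and $g-\delta$ is nondecreasing in $g$. With this charge the threshold reads $\mu>\sqrt L-\sqrt h$.

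Without strong convexity there is no positive uniform rate, but the same threshold applies.

**Theorem 2.** *Let $f\in\mathcal F(0,L)$ have a nonempty equilibrium set $\mathcal Z^*$, and let $4g>L$. Put $m=\min\{\theta,\nu\}$ and $p=\frac{4\theta L}{m(4g-L)}$. Every solution of (2) satisfies*

$$|F(Z(t))|^2+|\dot Z(t)|^2=O\big(t^{-1/(1+p)}\big).$$

*If also $|F(z)|\ge\gamma\operatorname{dist}(z,\mathcal Z^*)$ for some $\gamma>0$ and all $z$, then $Z(t)$ converges exponentially to an equilibrium. Both this bound and $\mathcal Z^*\ne\emptyset$ hold whenever the coupling is bounded below by some $\sigma>0$.*

(Proof in Appendix B.)

By Theorem 1(3), the conclusion fails when $4g<L$. The last sentence of Theorem 2 covers the games (1) with $h=0$ and $B$ invertible.

### 4.2 Discrete-Time Analysis

We first treat the unmodified algorithm with $\alpha=\eta$, the choice made by Askari Hemmat et al.

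**Theorem 3.** *Let $f\in\mathcal F(h,L)$ have coupling in $[\sigma,\ell]$, where $h+\sigma>0$, and let $A$ be $M$-Lipschitz. Run (4) from any $z_{-1}=z_0$ with $\beta=0$ and $\alpha=\eta>0$. Put $r=\eta h+\eta^2\sigma^2$, and suppose that*

$$\eta L\le\tfrac18,\qquad \eta\ell\le\tfrac14,\qquad 120M^2\eta^4|F(z_0)|^2\le r.$$

*Then $z_k$ converges linearly to an equilibrium, and*

$$|F(z_k)|^2\le2\,(1-r/10)^k\,|F(z_0)|^2.$$

(Proof in Appendix C.)

All three conditions hold for small $\eta$. For the games (1) we have $M=0$ and $L=h$, and we recover the order $h/(h+\ell)+\sigma^2/(h+\ell)^2$ of the original rate. In general, the condition involving $M$ cannot be dropped.

**Proposition 1.** *Let $\eta,L,\ell>0$, $\beta>-1$ and $\alpha\in\mathbb R$. There are $h>0$ and a $C^\infty$ game in $\mathcal F(h,L)$, with coupling in $[0,\ell]$, on which (4) has a nonconstant periodic orbit. If $\beta=0$, the orbit can be started with $z_{-1}=z_0$.*

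(Proof in Appendix D.)

The obstruction is that the mixed derivative can vanish at every iterate while the field still rotates. The scheme (5) needs no bound on $M$.

**Theorem 4.** *Let $f\in\mathcal F(h,L)$ have coupling in $[0,\ell]$ and an equilibrium $z^*$, where $0<L\le\ell$. Run (5) with $y_{-1}=y_0$ and*

$$\tau=\frac12\sqrt{\frac L\ell},\qquad \eta=\frac2{\ell+6\sqrt{L\ell}}.$$

*Then*

$$\boxed{|z_k-z^*|^2\le10\sqrt{\ell/L}\;(1+\eta h)^{-2k}\,|z_0-z^*|^2.}$$

*If $h=0$, the iterates still converge to an equilibrium.*

(Proof in Appendix E.)

The condition $L\le\ell$ can always be met by enlarging $\ell$.

## 5 Comparison of Convergence Rates

A *call* returns both partial gradients at one point. We charge (5) two calls per iteration, although it uses only half of each answer. In a *span method*, each player's queries and output lie in its initial point plus the span of its own observed partial gradients. The scheme (5) is such a method, as are extragradient, optimistic gradient and their momentum variants.

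Let $N(\varepsilon)$ be the least number of calls with which a span method guarantees $|z-z^*|\le\varepsilon|z_0-z^*|$ on all games in $\mathcal F(h,L)$ with coupling in $[0,\ell]$.

**Corollary 1.** *For $0<h\le L\le\ell$ and $0<\varepsilon<1$,*

$$\frac\ell h\log\frac1\varepsilon\;\le\;N(\varepsilon)\;\le\;2+\frac{\ell+7\sqrt{L\ell}}h\,\log\frac{4(\ell/L)^{1/4}}\varepsilon.$$

*Moreover, $N(\varepsilon)=(1+o(1))\frac\ell h\log\frac1\varepsilon$ as $L/\ell\to0$ and $\varepsilon\to0$, and (5) attains this bound.*

(Proof in Appendix F.)

The table lists the coefficient of $(\ell/h)\log(1/\varepsilon)$ in this regime.

| Result | Games | Coefficient |
|---|---|---|
| Lee et al. (2024) | nonlinear | $O(1)$ |
| Podlipnova et al. (2026) | nonlinear | $\Theta(1)$ |
| Optimistic gradient (Kotsalis et al., 2022) | nonlinear | $2$ |
| Shugart & Altschuler (2025) | quadratic only | $1$ |
| **Theorem 4** | **nonlinear** | $\mathbf 1$ |
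| Lower bound | already quadratic | $1$ |

The optimistic bound is the best explicit one we know for this nonlinear class. It reduces the squared distance by a factor $1+h/\Lambda$ per call, where $\Lambda\ge\ell$ is a Lipschitz constant for $F$ over the class. Theorem 4 has a strictly better factor whenever $L<\ell/36$.

Unequal moduli $\mu_x,\mu_y$ are handled by rescaling each player. In the usual notation, this gives $h=1$, $L=\max\{L_x/\mu_x,L_y/\mu_y\}$ and $\ell=L_{xy}/\sqrt{\mu_x\mu_y}$, with distances measured in the rescaled norm.

## 6 Related Work

**Game Optimization.** Azizian et al. (2020) proved rates of the form appearing in Theorem 3 for extragradient and related methods. The energy in our proof of that theorem adapts those used for the last iterate of optimistic gradient by Gorbunov et al. (2022) and Cai et al. (2022).

Lee et al. (2024) introduced (5) and proved the complexity $O((L+\ell)/h)$ up to a logarithm. The quadratic form $Q_n(u)$ in Appendix E is the main part of their Lyapunov function. We apply one lower bound on this form to both the iterates and their increments, and let the extrapolation vanish with $L/\ell$. This allows $\eta$ to approach $2/\ell$.

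The lower bound in Corollary 1 is the standard chain construction (Ibrahim et al., 2020; Zhang et al., 2022). We reproduce it to track its constant. For $L\gg\ell$, the accelerated methods of Wang & Li (2020) and Podlipnova et al. (2026) have better guarantees than our discrete schemes.

**Single-Objective Optimization and Dynamical Systems.** Attouch & Maingé (2011) found a friction threshold for inertial dynamics driven by a cocoercive operator. Game vector fields need not be cocoercive, and our threshold involves only the players' own curvature.

Cycles have been used to disprove convergence of the heavy-ball method (Lessard et al., 2016; Goujaud et al., 2023). Spirals appear as worst cases for Nesterov's method (Pokutta & Stellato, 2026). We realize such trajectories in games through a logarithmic cutoff. This is a classical device, which also underlies the local flexibility results of Bär & Hanke (2022).

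## 7 Conclusion and Future Direction

The magnetic force in LEAD neutralizes an arbitrary nonlinear coupling, provided that friction is large enough relative to the spread of the players' own curvature. We have determined this threshold and the resulting rate exactly. In discrete time, alternation and finite differences give the optimal leading constant on coupling-dominated games.

We have not settled convergence exactly at the threshold. Without the error bound in Theorem 2, we prove that the gradient vanishes but not that the trajectory converges. The optimal constant for a fixed positive ratio $L/\ell$ also remains open.

## Appendix A. Proof of Theorem 1

Put $C=(L+h)/2$, $D=(L-h)/4$ and $c=\max\{C-g,\,g-h\}$. Then $c\ge D>0$, and there are two cases:

- If $4g\le L+3h$, then $c=C-g$ and $\delta=D^2/c\le c$.
- If $4g>L+3h$, then $c=\delta=g-h$.

In both cases $g+c-h=2\sqrt{c\delta}$. Also, $\rho_*$ is the smaller root of $(\theta-\rho)(\nu-\rho)=\delta$. Since $\delta>0$, we have $\rho_*<\min\{\theta,\nu\}$.

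### A.1 The rate $\rho_*$ is attained

Since $g+c\ge C$, we have $\|S-g-c\|\le g+c-h=2\sqrt{c\delta}$. For $E=|P|^2+c|V|^2$, Eq. (3) gives

$$\begin{aligned}\tfrac12\dot E+\rho_*E&=-(\theta-\rho_*)|P|^2-c(\nu-\rho_*)|V|^2+\langle P,(S-g-c)V\rangle\\&\le-\Big(\sqrt{\theta-\rho_*}\,|P|-\sqrt{c(\nu-\rho_*)}\,|V|\Big)^2\le0.\end{aligned}$$

Thus $E(t)\le e^{-2\rho_*t}E(0)$. In particular, $V$ is bounded on bounded time intervals, so solutions extend to all $t\ge0$. Since $\sqrt E$ is equivalent to $|F|+|V|$, with constants depending only on $\theta$ and $c$, every $\rho\le\rho_*$ is a uniform rate.

For part 2, note that $\rho_*>0$ if and only if $g>\delta$.

If $4g>L+3h$, this means $h>0$, and $4g>(\sqrt L-\sqrt h)^2$ holds automatically.

If $4g\le L+3h$, it means $g(C-g)>D^2$, that is,

$$(\sqrt L-\sqrt h)^2<4g<(\sqrt L+\sqrt h)^2.$$

This is impossible for $h=0$. For $h>0$ the right inequality is automatic, because $L+3h<(\sqrt L+\sqrt h)^2$. The bound on $|Z-z^*|$ follows from $h|Z-z^*|\le|F(Z)|$.

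### A.2 Games with a prescribed trajectory

**Lemma 1.** *Let $\Gamma\subset\mathbb R^d$ be a finite set or a smooth embedded curve without boundary. Let $H$ be a smooth, compactly supported field of symmetric matrices on $\Gamma$ that annihilates tangent vectors. For every $\epsilon>0$ there is $\phi\in C_c^\infty(\mathbb R^d)$ such that:*

- *$\nabla\phi=0$ and $\nabla^2\phi=H$ on $\Gamma$;*
- *every value of $\nabla^2\phi$ is within $\epsilon$ of $tH(w)$ for some $t\in[0,1]$ and $w\in\Gamma$.*

*Proof.* In a tubular neighborhood of $\Gamma$, write $z=w+n$ with $w\in\Gamma$ and $n$ normal at $w$. Let $\phi_0(z)=\frac12n^\top H(w)n$. On $\Gamma$, the derivative of $n$ is the normal projection. Since $H$ annihilates tangent vectors and has compact support, we have uniformly

$$\phi_0=O(|n|^2),\qquad\nabla\phi_0=O(|n|),\qquad\nabla^2\phi_0=H(w)+O(|n|).$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $J$, put $\chi=\psi(J^{-1}\log(1/|n|))$, with $\chi=1$ on $\Gamma$. This function is smooth and vanishes for $|n|\ge e^{-J}$. Over the support of $H$,

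$$\nabla\chi=O\Big(\frac1{J|n|}\Big),\qquad\nabla^2\chi=O\Big(\frac1{J|n|^2}\Big).$$

Hence $\phi=\chi\phi_0$ extends by zero to a smooth compactly supported function. It agrees with $\phi_0$ near $\Gamma$, and $\nabla^2\phi=\chi H(w)+O(1/J)$. ∎

We identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $i$ is then a skew-symmetric real matrix.

**Lemma 2.** *Let $s\in\mathbb C$, $a\in\mathbb R$ and $\lambda\in\mathbb C\setminus\mathbb R$ satisfy $|s-C|<2D$ and*

$$\lambda^2+\mu\lambda+s+ia(1+q\lambda)=0. \tag{6}$$

*For every $T>0$ there is a strongly convex-concave $C^\infty$ game in $\mathcal F(h,L)$ on $\mathbb C\times\mathbb C$ for which $Z(t)=e^{\lambda t}(1,1)$ solves (2) on $[0,T]$, with $F(Z)=(s+ia)Z$ there. Its Hessian is bounded independently of $T$.*

*Proof.* Write $s=s_1+is_2$, and let

$$f_0(x,y)=\tfrac{s_1}2(|x|^2-|y|^2)+(s_2+a)\langle x,iy\rangle.$$

Its vector field is $(s_1x+i(s_2+a)y,\;s_1y+i(s_2+a)x)$, which equals $(s+ia)z$ when $x=y$.

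The curve $\Gamma=\{Z(t):t\in\mathbb R\}$ is a circle or a logarithmic spiral. Its tangent is $(v,v)$, where $v=\lambda e^{\lambda t}$. Define a symmetric map $N$ of $\mathbb R^2$, in the orthonormal basis $(v,iv)/|v|$, and a symmetric map $H$ of $\mathbb R^4$ by

$$N=\begin{pmatrix}0&s_2\\s_2&2(C-s_1)\end{pmatrix},\qquad H=\begin{pmatrix}N&-is_2\\is_2&-N\end{pmatrix}.$$

Then $Nv=is_2v$, so $H(v,v)=0$. The eigenvalues of $s_1+N$ are $C\pm|s-C|$.

Multiply $H$ by a smooth, compactly supported cutoff on $\Gamma$ that takes values in $[0,1]$ and equals $1$ on $Z([0,T])$. Apply Lemma 1 and put $f=f_0+\phi$.

Each diagonal block of $S$ is within $\epsilon$ of a convex combination of $s_1$ and some $s_1+N$. Such a combination has spectrum in $[C-|s-C|,\,C+|s-C|]\subset(h,L)$. For small $\epsilon$, the game therefore belongs to $\mathcal F(h,L)$ and is strongly convex-concave. The bound on its Hessian does not depend on $T$.

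On $Z([0,T])$ we have $F(Z)=(s+ia)Z$ and $\nabla_{xy}f=ia$, so $A\dot Z=ia\dot Z$. Thus (2) reduces to (6). ∎

### A.3 No larger rate is uniform

Let $\rho>\rho_*$.

Suppose first that $4g>L+3h$, so that $\rho_*=\mu/2-\sqrt{\mu^2/4-h}$. For $s\in(h,L]$, the game $\frac s2(|x|^2-|y|^2)$ has the solution $e^{\lambda t}(1,1)$ whenever $\lambda^2+\mu\lambda+s=0$. As $s\downarrow h$, one root tends to $-\rho_*$. Hence $\rho$ is not uniform.

Now suppose that $4g\le L+3h$. Choose $\rho'$ with $\rho_*<\rho'<\min\{\rho,\theta,\nu\}$. Then $\delta'=(\theta-\rho')(\nu-\rho')$ satisfies $0<\delta'<\delta\le c$. Let $\xi=1+i\sqrt{c/\delta'-1}$, and define $\lambda$, $a$ and $s$ by

$$\lambda+\theta=(\theta-\rho')\xi,\qquad\lambda+\nu+iqa=(\nu-\rho')\xi,\qquad s=g-\delta'\xi^2.$$

Then $\operatorname{Re}\lambda=-\rho'$, $\lambda\notin\mathbb R$ and $a\in\mathbb R$. We have $(\lambda+\theta)(\lambda+\nu+iqa)=g-s$, which expands to (6). Since $c=\delta'|\xi|^2$,

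$$C-s=c+\delta'\xi^2=\delta'\xi(\bar\xi+\xi)=2\delta'\xi.$$

Therefore $|C-s|=2\sqrt{c\delta'}<2D$, and Lemma 2 applies.

On its trajectory, $|F|+|\dot Z|$ is a positive multiple of $e^{-\rho't}$ for $t\le T$. A uniform rate $\rho$ would require $K\ge e^{(\rho-\rho')T}$ for every $T$, which is impossible. This completes part 1.

### A.4 Periodic solutions

The supremum of $(L-s_1)(s_1-h)/s_1$ over $s_1\in(h,L)$ is $(\sqrt L-\sqrt h)^2$. Under the hypothesis of part 3, we can therefore choose $s_1\in(h,L)$ and $s_2>0$ with

$$4gs_1<s_2^2<(L-s_1)(s_1-h).$$

The right inequality says that $s=s_1+is_2$ satisfies $|s-C|<2D$. By the left inequality, the equation $\nu\omega^2+s_2\omega+\theta s_1=0$ has a real root $\omega$, also when $\nu=0$. This root is nonzero.

Take $\lambda=i\omega$ and $a=-\mu\omega-s_2$. The imaginary part of the left side of (6) vanishes, and its real part is $q(\nu\omega^2+s_2\omega+\theta s_1)=0$. Lemma 2 with $T=2\pi/|\omega|$ gives the periodic solution. ∎

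## Appendix B. Proof of Theorem 2

Here $g>0$ and $\nu>0$. Let $E=|P|^2+g|V|^2$ and $W=P+\nu V$. From (3) and $|SV|^2\le L\langle V,SV\rangle$,

$$\tfrac12\dot E=-\theta|W|^2+\langle W,SV\rangle-\nu\langle V,SV\rangle\le\frac{|SV|^2}{4\theta}-\nu\langle V,SV\rangle\le-\frac{4g-L}{4\theta}\langle V,SV\rangle.$$

So $E$ is nonincreasing, solutions exist for all time, and

$$|SV|^2\le-\frac{2\theta L}{4g-L}\,\dot E=-\frac{mp}2\,\dot E. \tag{7}$$

Translate an equilibrium to the origin. Put $U=P+gZ$ and

$$R=|U|^2+\theta^2g|Z|^2+g|V|^2.$$

Since $\dot U=-\theta P+SV$,

$$\tfrac12\dot R=-\theta|P|^2-g\nu|V|^2-g\langle P,V\rangle-\theta g\langle F(Z),Z\rangle+\langle U,SV\rangle.$$

Monotonicity gives $\langle F(Z),Z\rangle\ge0$. Also $2g|P||V|\le\theta|P|^2+g\nu|V|^2$. As long as $E>0$, Young's inequality and (7) yield

$$\dot R\le-mE+2\sqrt R\,|SV|\le-\frac m2E+\frac{2R|SV|^2}{mE}\le-\frac m2E-pR\frac{\dot E}E.$$

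The product $RE^p$ is therefore a Lyapunov function:

$$\frac d{dt}(RE^p)\le-\frac m2E^{1+p}.$$

Integrating, and using that $E$ is nonincreasing, we obtain

$$E(t)^{1+p}\le\frac{2R(0)E(0)^p}{mt}. \tag{8}$$

If $E$ reaches zero, it stays zero. This proves the first claim.

Now assume the error bound. At any time $t_0$, center $R$ at the equilibrium nearest to $Z(t_0)$. Then $R(t_0)\le KE(t_0)$, where $K$ depends only on $\mu$, $q$ and $\gamma$. By (8), every interval of length $4K/m$ reduces $E^{1+p}$ by at least half. Hence $F$ and $V$ decay exponentially, and $Z$ converges exponentially to an equilibrium.

Finally, suppose that $|Av|\ge\sigma|v|$ everywhere. For a unit vector $v$, put $j=|(S+A)v|$. Then $|Sv|^2\le L\langle v,(S+A)v\rangle\le Lj$, so $\sigma\le j+\sqrt{Lj}$. Either $j\ge\sigma$ or $(\sigma-j)^2\le Lj$. In both cases $j\ge\gamma:=\sigma^2/(L+2\sigma)$.

Hadamard's global inverse theorem states that a $C^1$ self-map of $\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Thus $F$ has a zero and $F^{-1}$ is $1/\gamma$-Lipschitz, which gives the error bound. ∎

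## Appendix C. Proof of Theorem 3

Write $F_k=F(z_k)$ and $A_k=A(z_k)$, and define

$$v_k=\frac{z_k-z_{k-1}}\eta,\qquad a_k=\eta A_kv_k,\qquad e_k=F_k+v_k,\qquad E_k=|F_k|^2+|e_k|^2.$$

The update is $v_{k+1}=-F_k-a_k=v_k-e_k-a_k$, and $E_0=2|F_0|^2$.

Let $\bar S$ and $\bar A$ be the averages of $S$ and $A$ over the segment $[z_k,z_{k+1}]$. Then $F_{k+1}-F_k=\eta(\bar S+\bar A)v_{k+1}$, so

$$e_{k+1}=\eta(\bar S+\bar A)v_{k+1}-a_k.$$

Put $t_k=\eta\langle v_{k+1},\bar Sv_{k+1}\rangle\ge\eta h|v_{k+1}|^2$. Expanding $|F_{k+1}|^2=|e_{k+1}-v_{k+1}|^2$ and $|F_k|^2=|v_{k+1}+a_k|^2$ gives

$$E_{k+1}=|F_k|^2-|a_k|^2-2t_k+2|e_{k+1}|^2. \tag{9}$$

Next, decompose

$$e_{k+1}=\eta\bar Sv_{k+1}+\eta(\bar A-A_k)v_{k+1}-\eta A_ke_k-\eta A_ka_k.$$

We have $|\eta\bar Sv_{k+1}|^2\le\eta Lt_k$ and $\|\bar A-A_k\|\le\frac12M\eta|v_{k+1}|$. By Cauchy–Schwarz and the step-size conditions,

$$2|e_{k+1}|^2\le t_k+2M^2\eta^4|v_{k+1}|^4+\tfrac12|e_k|^2+\tfrac12|a_k|^2.$$

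With $\mathcal D_k=t_k+\frac12|e_k|^2+\frac12|a_k|^2$, Eq. (9) becomes

$$E_{k+1}\le E_k-\mathcal D_k+2M^2\eta^4|v_{k+1}|^4.$$

The identities $F_k=-v_{k+1}-a_k$ and $F_k=e_k-v_k$ give, respectively,

$$\eta hE_k\le2t_k+\tfrac14|a_k|^2+\tfrac18|e_k|^2,\qquad\eta^2\sigma^2E_k\le2|a_k|^2+\tfrac3{16}|e_k|^2.$$

Hence $rE_k\le5\mathcal D_k$. Moreover, $|v_{k+1}|\le\frac54|F_k|+\frac14|e_k|$, so $|v_{k+1}|^2\le\frac{13}8E_k$. It follows that

$$E_{k+1}\le\big(1-r/5+6M^2\eta^4E_k\big)E_k.$$

By hypothesis $6M^2\eta^4E_0\le r/10$. Induction gives $E_k\le(1-r/10)^kE_0$. The steps $\eta v_k$ then decay geometrically, so $z_k$ converges linearly to a zero of $F$. ∎

## Appendix D. Proof of Proposition 1

For a large integer $n$, let

$$\omega=\frac{2\pi}n,\qquad s=\frac{(1+\beta)(1-\cos\omega)}\eta>0,\qquad b=\frac{(1-\beta)\sin\omega}\eta.$$

Take $n$ so large that $s<L/2$ and $|b|<\ell/2$. Consider the scalar game $f_0=\frac s2(x^2-y^2)+bxy$. In the coordinate $z=x+iy$, its vector field is $(s-ib)z$. Since

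$$\eta(s-ib)=1+\beta-e^{i\omega}-\beta e^{-i\omega},$$

the sequence $z_k=e^{ik\omega}$ satisfies (4) for $f_0$ with the coupling term omitted.

Apply Lemma 1 to these $n$ points, with $H=-b\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\epsilon<\frac12\min\{s,\ell\}$. The game $f_0+\phi$ belongs to $\mathcal F(s/2,L)$ and has coupling in $[0,\ell]$. At each $z_k$ it has the same gradient as $f_0$, and $A(z_k)=0$. Thus $(z_k)$ is an orbit of (4) for every $\alpha$. When $\beta=0$, the first step does not depend on $z_{-1}$. ∎

## Appendix E. Proof of Theorem 4

Translate $z^*$ to the origin. Interleave the players by setting $u_{2k-1}=x_k$ and $u_{2k}=y_k$, with $x_{-1}=x_0$ and $y_{-1}=y_0$. Let

$$d_n=u_n-u_{n-2},\qquad w_n=u_n+\tau d_n,$$

so that $d_{-1}=d_0=0$.

For $n\ge1$, the update is $d_n=-\eta G_n$. Here $G_n$ is the gradient of the moving player's loss ($f$ or $-f$), evaluated at its own point $u_{n-2}$ and the opponent's point $w_{n-1}$.

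For $\xi=u$ or $\xi=d$, define

$$Q_n(\xi)=|\xi_n|^2+\langle\xi_{n+1},\xi_{n-1}\rangle,$$

and abbreviate $Q_n=Q_n(u)$. Put $b=\tau/(1+12\tau)$ and $\zeta=\eta h$. The parameters satisfy

$$\tau\le\tfrac12,\qquad\frac{\eta\ell}2=\frac1{1+12\tau},\qquad\zeta\le\eta L=8\tau b\le\tfrac27.$$

**Step 1: a lower bound for $Q_n$.** We have

$$|\xi_{n+1}-\xi_{n-1}|\le\eta L|\xi_{n-1}|+\eta\ell\,|(1+\tau)\xi_n-\tau\xi_{n-2}|.$$

For $\xi=u$ and $n\ge0$, this follows by comparing $G_{n+1}$ with the zero gradient at the origin. For $\xi=d$ and $n\ge2$, it follows by comparing $G_{n+1}$ with $G_{n-1}$.

Write $Q_n(\xi)=|\xi_n|^2+|\xi_{n-1}|^2+\langle\xi_{n+1}-\xi_{n-1},\xi_{n-1}\rangle$. Young's inequality gives

$$Q_n(\xi)\ge\Big(1-\tfrac{\eta\ell(1+\tau)}2\Big)|\xi_n|^2+\Big(1-\tfrac{\eta\ell(1+2\tau)}2-\eta L\Big)|\xi_{n-1}|^2-\tfrac{\eta\ell\tau}2|\xi_{n-2}|^2.$$

The three coefficients equal $11b$, $(10-8\tau)b$ and $-b$. Hence

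$$Q_n(\xi)\ge b\big(11|\xi_n|^2+6|\xi_{n-1}|^2-|\xi_{n-2}|^2\big). \tag{10}$$

This also holds for $\xi=d$ and $n=1$, because $d_0=d_{-1}=0$ and $11b<1$.

**Step 2: convexity and concavity.** Fix $n\ge1$. Let $\varphi(v,w)$ be the loss of the player moving at step $n$, with its own variable first, minus $\frac h2|v|^2$, plus $\frac h2|w|^2$. This function is convex-concave and $L$-smooth in each variable, and it has a saddle point at the origin.

Apply convexity and smoothness to $\varphi(\cdot,w_{n-1})$ at $u_{n-2}$, and to $-\varphi(w_n,\cdot)$ at $u_{n-1}$. This gives

$$\begin{aligned}\varphi(w_n,w_{n-1})-\varphi(0,w_{n-1})&\le\langle G_n-hu_{n-2},w_n\rangle+\tfrac L2(1+\tau)^2|d_n|^2,\\ \varphi(w_n,0)-\varphi(w_n,w_{n-1})&\le\langle G_{n+1}-hu_{n-1},w_{n-1}\rangle+\tfrac L2\tau^2|d_{n-1}|^2.\end{aligned}$$

The left sides have a nonnegative sum, by the saddle-point property. Add the inequalities and multiply by $\eta$. Since $\eta L/2=4\tau b$ and $\tau\le\frac12$,

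$$\langle d_n,w_n\rangle+\langle d_{n+1},w_{n-1}\rangle+\zeta\big(\langle u_{n-2},w_n\rangle+\langle u_{n-1},w_{n-1}\rangle\big)\le\tau b\big(9|d_n|^2+|d_{n-1}|^2\big).$$

Direct expansion shows that

$$\begin{aligned}\langle d_n,w_n\rangle+\langle d_{n+1},w_{n-1}\rangle&=Q_n-Q_{n-1}+\tau Q_n(d),\\ \langle u_{n-2},w_n\rangle+\langle u_{n-1},w_{n-1}\rangle&=Q_{n-1}+\tau(Q_{n-1}-Q_{n-2}).\end{aligned}$$

Using (10) for $\xi=d$, we conclude that

$$Q_n-(1-\zeta-\zeta\tau)Q_{n-1}-\zeta\tau Q_{n-2}\le-\tau b\big(2|d_n|^2-|d_{n-2}|^2\big). \tag{11}$$

**Step 3: the Lyapunov function.** Factor

$$t^2-(1-\zeta-\zeta\tau)t-\zeta\tau=(t-r)(t+r'),\qquad r>0,\quad r'\ge0.$$

At $t=1-\zeta$ this polynomial equals $-\zeta^2\tau\le0$. At $t=1/(1+\zeta)$ it equals $\zeta^2t(t-\tau)\ge0$. Therefore

$$\tfrac57\le1-\zeta\le r\le\frac1{1+\zeta},\qquad r'=\frac{\zeta\tau}r\le\tfrac15.$$

Define

$$\Phi_n=Q_n+r'Q_{n-1}+\tau b\big(r^{-2}|d_n|^2+r^{-1}|d_{n-1}|^2\big).$$

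By (11) and $r^{-2}<2$, for $n\ge1$,

$$\Phi_n\le r\Phi_{n-1}-\tau b(2-r^{-2})|d_n|^2\le r\Phi_{n-1}. \tag{12}$$

Initially $Q_{-1}=|z_0|^2$. Since $\langle\nabla_xf(x_0,0),x_0\rangle\ge0$, we also have $Q_0\le|z_0|^2+\eta\ell|x_0||y_0|\le2|z_0|^2$. Thus $\Phi_n\le\frac{11}5r^n|z_0|^2$.

**Step 4: from the Lyapunov function to distances.** Let $K=4\sqrt{\ell/L}\,|z_0|^2$. We have $1/b\le14\sqrt{\ell/L}$. Eq. (10) for $\xi=u$ then gives, for $n\ge1$,

$$11|u_n|^2-|u_{n-2}|^2-\tfrac15|u_{n-3}|^2\le\Phi_n/b\le8Kr^n.$$

The bound $|u_n|^2\le Kr^n$ holds for $n=-2,-1,0$. Because $r^{-2}+\frac15r^{-3}<3$, it follows for all $n$ by induction. Therefore

$$|z_k|^2=|u_{2k-1}|^2+|u_{2k}|^2\le\tfrac{12}5Kr^{2k}\le10\sqrt{\ell/L}\,(1+\eta h)^{-2k}|z_0|^2.$$

**Step 5: the case $h=0$.** Now $r=1$ and $r'=0$. By Step 4 the iterates are bounded, so $\Phi_n$ is bounded below. By (12), $\Phi_n$ converges and $d_n\to0$. Hence $G_n\to0$, and every cluster point of $(z_k)$ is an equilibrium.

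Moreover, $\Phi_{2k}-|z_k-z^*|^2\to0$, so $|z_k-z^*|$ converges. This holds for every equilibrium $z^*$. Choosing $z^*$ to be a cluster point shows that $z_k$ converges to it. ∎

## Appendix F. Proof of Corollary 1

**Upper bound.** Apply Theorem 4 with two calls per iteration. Then use $1/\log(1+t)\le1/t+1/2$ and $h\le\sqrt{L\ell}$.

For the asymptotic statement, first enlarge $L$ to $L'=\max\{L,\ell/\log(1/\varepsilon)\}$. Then $L'/\ell\to0$ and $\log(\ell/L')=o(\log(1/\varepsilon))$.

**Lower bound.** On $\mathbb R^n$, assign the odd coordinates to $x$ and the even coordinates to $y$. Let

$$F_j(u)=hu_j+\tfrac\ell2(u_{j+1}-u_{j-1}),\qquad1\le j\le n,$$

with the conventions $u_0=1$ and $u_{n+1}=0$. The linear part is $h$ plus a skew-symmetric matrix of norm at most $\ell$, which links only coordinates of opposite parity. So $F$ is the vector field of a game (1) with an added linear term, and this game belongs to our class.

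Start a span method at $0$. By induction, its output after $N$ calls is supported on the first $N$ coordinates.

Put $\varrho=\sqrt{1+h^2/\ell^2}-h/\ell$, so that $e^{-h/\ell}\le\varrho<1$. The vector $(\varrho^j)_{j\le n}$ has residual norm $\frac\ell2\varrho^{n+1}$. It therefore lies within $\frac\ell{2h}\varrho^{n+1}$ of the equilibrium.

As $n\to\infty$, the norm of the equilibrium beyond coordinate $N$, divided by its full norm, tends to $\varrho^N$. A guarantee of relative error $\varepsilon$ in all dimensions thus forces $\varepsilon\ge\varrho^N\ge e^{-Nh/\ell}$. ∎
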